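\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{assum}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\A}{\mathcal A}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\allowdisplaybreaks

\title{\bf Gradient-Tracking over Directed Graphs Solves\\ Every Well-Posed Multi-Cluster Game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Nash equilibrium seeking in games between clusters of cooperating agents that communicate over directed graphs. Zimmermann, Tatarenko, Willert and Adamy showed that leaderless gradient-tracking converges linearly if the game mapping is strongly monotone. We remove monotonicity. If the clusters use constant step-sizes of different orders of magnitude, the same iteration converges globally and linearly whenever the game mapping is a Lipschitz continuous uniform block P-function. The graphs may vary with time, the decisions may be constrained, and step-sizes and rate are explicit. The condition on the game is exact. It holds if and only if the equilibrium is Lipschitz stable under linear perturbations of the costs, for all convex restrictions of the decision sets, and if and only if the iteration converges linearly, uniformly over these variations. We also show that separated step-sizes, and a time constant exponential in the number of clusters, are unavoidable for this iteration. The result is applied to Cournot games with nonlinear prices.
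\end{abstract}

\section{Introduction}
Companies with several plants and microgrids with several generators compete as units, although their cost data are spread over their members. Multi-cluster games model this situation. Distributed algorithms for such games usually rely on monotonicity of the game mapping, which is a fragile property. A curved price function can destroy it, and so can a cycle of one-sided influences between three competitors, even though the equilibrium stays unique and stable under perturbations. We ask whether gradient-tracking can find the equilibrium in every game with this kind of stability.

In discrete time, Meng and Li \cite{Meng} obtained linear convergence with one representative agent per cluster, and Pang and Hu \cite{Pang} allowed uncoordinated step-sizes of small heterogeneity. Zimmermann et al.\ \cite{Zim21} adapted the push-pull method \cite{Pu} to leaderless clusters on fixed directed graphs. Their theorem gives linear convergence in unconstrained, strongly monotone games, and it is the result that we improve. Constraints were added in \cite{Zim22,Nguyen}, again for strongly monotone games. Recent work treats changing cluster membership \cite{Lei}, and aggregative multi-cluster games on time-varying graphs with rate $O(1/k)$ under restricted strong monotonicity \cite{Zhu}. For games without clusters, there are also distributed methods for restricted strongly monotone, merely monotone and certain hypomonotone mappings \cite{TN,GP}.

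The theory of existence and uniqueness works with a much weaker condition, the uniform block P-property \cite{MR}, \cite[Sec.~3.5]{FP}. For each pair of decision vectors it asks that \emph{one} player satisfy a monotonicity inequality, and this player may depend on the pair. Convergence results for game dynamics in this line of work need more, such as a diagonal dominance condition or a potential \cite{Scutari,Parise}. Newton and merit-function methods for P-functions \cite{FP} are centralized and use Jacobians. To our knowledge, no form of gradient play was known to converge globally on the whole class, even with full information.

Our tool is the separation of time scales, which is an old idea. Fisher and Fuller \cite{FF} stabilized matrices with positive leading principal minors by diagonal scalings of different orders of magnitude. Leslie and Collins \cite{LC} studied learning in finite games with vanishing, player-dependent rates, under the hypothesis that the subsystems of the faster players are globally stable. We derive the required stability from the P-property and combine it with constant step-sizes, projections, and the errors of consensus and tracking.

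Our contribution has three parts. 1) We prove that the iteration of \cite{Zim21}, with cluster-dependent constant step-sizes, converges linearly for all Lipschitz uniform block P-functions, with constraints and on time-varying directed graphs (Theorem~\ref{th:main}). The theorem of \cite{Zim21} is the special case of one time scale. 2) We prove that this condition is necessary for linear convergence that is uniform under linear cost terms and convex restrictions (Theorem~\ref{th:iff}). 3) We prove that a common step-size fails, and that the exponential dependence of our time constant on the number of time scales is inherent to the iteration (Theorem~\ref{th:lower}).

\section{Notation and Graphs}
Time is indexed by $k=0,1,\dots$. The Euclidean norm and inner product are $\|\cdot\|$ and $\ip{\cdot}{\cdot}$, the all-ones vector is $\mathbf 1$, and $a_+=\max\{a,0\}$. A vector is stochastic if it is non-negative and its entries sum to one. There are $n$ agents, partitioned into clusters $\A_1,\dots,\A_H$. The index $i$ refers to agents and $h$ to clusters. A weight matrix $W$ acts on a family of vectors $\mathbf x=(x_i)$ by $(W\mathbf x)_i=\sum_{i'}W_{ii'}x_{i'}$. The directed graph of $W$ has an edge from $i'$ to $i$ if $W_{ii'}>0$. A sequence of graphs is $B$-connected if the union of any $B$ consecutive members is strongly connected.

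\section{Preliminaries}
\subsection{Communication}
As in \cite{Zim21}, gradient information stays inside the clusters, while estimates of the decisions travel over a global graph. Fix $a\in(0,1)$ and an integer $B\ge1$.
\begin{assum}\label{as:C}
For every $h$, the matrices $C^h(k)$, indexed by $\A_h$, are column-stochastic with positive diagonal. Their positive entries are at least $a$, and their graphs are $B$-connected.
\end{assum}
\begin{assum}\label{as:R}
The matrices $R(k)\in\R^{n\times n}$ are row-stochastic with positive diagonal. Their positive entries are at least $a$, and their graphs are $B$-connected.
\end{assum}
The network is called \emph{fixed} if these matrices do not depend on $k$. This is the setting of \cite{Zim21}. We write $C(k)$ for the block diagonal matrix with blocks $C^h(k)$.

\subsection{Norms}
For families $\mathbf x=(x_i)_{i=1}^n$ and $\mathbf y=(y_i)_{i=1}^n$ let
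\[
\osc(\mathbf x)=\max_{i,i'}\|x_i-x_{i'}\|,\qquad \|\mathbf y\|_*=\max_h\sum_{i\in\A_h}\|y_i\|.
\]
We call $\mathbf y$ \emph{balanced} if its sum over every cluster is zero. With empty products equal to the identity, define
\[
N_k(\mathbf x)=\sum_{t\ge0}\osc\big(R(k+t-1)\cdots R(k)\mathbf x\big),\qquad
N'_k(\mathbf y)=\sum_{t\ge0}\big\|C(k+t-1)\cdots C(k)\mathbf y\big\|_* ,
\]
the latter for balanced $\mathbf y$. These are seminorms, finite by the standard lemma below, and
\begin{equation}\label{eq:shift}
N_{k+1}(R(k)\mathbf x)=N_k(\mathbf x)-\osc(\mathbf x),\qquad
N'_{k+1}(C(k)\mathbf y)=N'_k(\mathbf y)-\|\mathbf y\|_* .
\end{equation}

\begin{lemma}\label{le:net}
Under Assumptions \ref{as:C} and \ref{as:R} there are $\eta\in(0,1]$ and $\tau\ge1$ with the following properties.
\begin{enumerate}
\item $N_k(\mathbf x)\le\tau\osc(\mathbf x)$ for all $\mathbf x$, and $N'_k(\mathbf y)\le\tau\|\mathbf y\|_*$ for all balanced $\mathbf y$.
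\item There are stochastic vectors $u(k)\in\R^n$ and $v^h(k)=(v_i(k))_{i\in\A_h}$ such that
\[
u(k)^T=u(k+1)^TR(k),\qquad v^h(k+1)=C^h(k)v^h(k),\qquad
\eta_h(k):=\sum_{i\in\A_h}u_i(k)v_i(k)\ge\eta .
\]
On a fixed network these vectors do not depend on $k$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\eta=a^{nB}$. The set of agents reached from a given agent never shrinks, and it grows every $B$ steps until it is complete. Hence a product of $nB$ consecutive matrices $R(k)$, or $C^h(k)$, has all entries at least $\eta$. Such a product contracts $\osc$, respectively $\|\cdot\|_*$ on balanced families, by the factor $1-\eta$. Single steps expand neither quantity. This proves Part 1 with $\tau=nB/\eta$.

The convex hulls of the rows of $R(k+t)\cdots R(k)$ are nested in $t$ and shrink to a point $u(k)^T$. These limits satisfy the stated recursion, and applying it $nB$ times gives $u_i(k)\ge\eta$. For $v^h(0)$ take any stochastic vector, and the Perron vector of $C^h$ if the network is fixed. Then $\eta_h(k)\ge\min_iu_i(k)\ge\eta$.
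\end{proof}
From now on, $\eta$ and $\tau$ are any constants with these properties. They may be much better than the values in the proof.

\section{Multi-cluster games and gradient-tracking}
\subsection{Problem formulation}
Cluster $h$ chooses $x^h$ in a nonempty closed convex set $X^h\subseteq\R^{q_h}$. Let $X=\prod_hX^h\subseteq\R^q$. Agent $i$ privately knows a differentiable cost $f_i$, and cluster $h$ solves
\begin{equation}\label{eq:game}
\min_{x^h\in X^h}F^h(x^h,x^{-h}),\qquad F^h=\sum_{i\in\A_h}f_i .
\end{equation}
A Nash equilibrium is a point $x^*\in X$ that solves all $H$ problems at once. For $i\in\A_h$ write $g_i=\nabla_{x^h}f_i$. Put $g^h=\sum_{i\in\A_h}g_i$, and let $M=(g^1,\dots,g^H)$ be the game mapping.

\begin{assum}\label{as:L}
Each $F^h$ is convex in $x^h$, and $\|g_i(x)-g_i(x')\|\le L_i\|x-x'\|$ on $X$.
\end{assum}
Fix $L>0$ with $L^2\ge\sum_h(\sum_{i\in\A_h}L_i)^2$, so that $M$ is $L$-Lipschitz. The individual costs need not be convex. By convexity of the $F^h$, a point $p\in X$ is a Nash equilibrium if and only if every cluster $h$ satisfies
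\begin{equation}\label{eq:vi}
\ip{g^h(p)}{w-p^h}\ge0\qquad\text{for all }w\in X^h .
\end{equation}

We group the clusters into $m$ \emph{levels}, $1\le m\le H$. Clusters of one level will share a step-size. The subvectors of level $j$ are $x^{[j]}$ and $M^{[j]}$, and $x^{[\le j]}$ and $x^{[>j]}$ collect several levels. The main case is $m=H$, where every cluster is its own level. For $x,x'\in X$ define the slopes
\[
s_j(x,x')=\frac{\ip{M^{[j]}(x)-M^{[j]}(x')}{x^{[j]}-x'^{[j]}}_+}{\|x^{[j]}-x'^{[j]}\|},
\]
with $s_j=0$ if $x^{[j]}=x'^{[j]}$, and let $s=(s_1,\dots,s_m)$.

\begin{assum}\label{as:P}
There is $\mu\in(0,L]$ such that $\|s(x,x')\|\ge\mu\|x-x'\|$ for all $x,x'\in X$.
\end{assum}
We put $\kappa=L/\mu$. For $m=1$, Assumption~\ref{as:P} is exactly the strong monotonicity assumed in \cite{Zim21}. By the Cauchy--Schwarz inequality it remains true, with the same $\mu$, when a level is split. So it is weakest for $m=H$. In that case it describes a classical family of mappings.

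\begin{lemma}\label{le:P}
Let $m=H$ and let Assumption~\ref{as:L} hold. Write $\Delta x=x-x'$ and $\Delta g^h=g^h(x)-g^h(x')$. The following are equivalent.
\begin{enumerate}
\item $M$ is a uniform block P-function: for some $\nu>0$, $\max_h\ip{\Delta g^h}{\Delta x^h}\ge\nu\|\Delta x\|^2$ on $X$.
\item Assumption~\ref{as:P} holds.
\item For some $\nu>0$ and all $x\ne x'$ in $X$, there is $h$ with $\Delta x^h\ne0$ and $\ip{\Delta g^h}{\Delta x^h}\ge\nu\|\Delta x^h\|^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part 1 implies Part 2 with $\mu=\min\{\nu,L\}$, and Part 2 implies Part 3 with $\nu=\mu/\sqrt H$.

Assume Part 3 with $\nu\le L$. Let $\epsilon=\nu/(2L\sqrt H)$ and $D=\max_h\|\Delta x^h\|>0$. One of the $H$ disjoint intervals $(\epsilon T,T)$ with $T=D,\epsilon D,\dots,\epsilon^{H-1}D$ contains none of the numbers $\|\Delta x^h\|$. Fix such a $T$. Obtain $x''$ from $x'$ by copying from $x$ all blocks with $\|\Delta x^h\|\le\epsilon T$. Then $x''\ne x$ and $L\|x''-x'\|\le\nu T/2$. Part 3, applied to $x$ and $x''$, yields $h$ with $\|\Delta x^h\|\ge T$ and
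\[
\ip{\Delta g^h}{\Delta x^h}\ge\nu\|\Delta x^h\|^2-\tfrac{\nu T}2\|\Delta x^h\|\ge\tfrac\nu2T^2\ge\tfrac{\nu\epsilon^{2H-2}}{2H}\|\Delta x\|^2 .\qedhere
\]
\end{proof}

\begin{remark}\label{re:cycle}
The class reaches far beyond monotonicity. Consider the classical feedback cycle of three scalar players, with indices modulo $3$ and $K\ge1$:
\begin{equation}\label{eq:cycle}
F^h=\tfrac12(x^h)^2+Kx^hx^{h-1},\qquad g^h=x^h+Kx^{h-1}.
\end{equation}
With $z=x-x'$, we always have $|z^h|\le s_h+K|z^{h-1}|$. Since the cycle is odd, some $h$ has $z^{h-1}=0$ or $z^hz^{h-1}>0$. In both cases $|z^{h-1}|,|z^h|\le\|s\|$, and therefore $|z^{h+1}|\le(1+K)\|s\|$. So Assumption~\ref{as:P} holds with $m=3$ and $\mu=1/(3K)$. For $K>2$ the Jacobian has eigenvalues with real part $1-K/2<0$. The game is then not monotone in any inner product, not even relative to its equilibrium.
\end{remark}

\subsection{Algorithm}
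Agent $i\in\A_h$ stores an estimate $x_i(k)\in\R^q$ of all decisions and a tracking variable $y_i(k)\in\R^{q_h}$. They start from $x_i(0)\in X$ and $y_i(0)=g_i(x_i(0))$. Let $P_h$ be the projection onto $X^h$. For $\gamma>0$ define
\[
G_h(w,y)=\gamma^{-1}\big(w-P_h[w-\gamma y]\big).
\]
Level $j$ has a step-size $\alpha_j\in(0,\gamma]$. If cluster $h$ lies in level $j$, its agents compute
\begin{subequations}\label{eq:alg}
\begin{align}
z_i^h(k)&=x_i^h(k)-\alpha_jG_h\big(x_i^h(k),y_i(k)\big),\qquad z_i^{-h}(k)=x_i^{-h}(k),\label{eq:z}\\
x_i(k+1)&=\sum_{i'=1}^nR_{ii'}(k)\,z_{i'}(k),\\
y_i(k+1)&=\sum_{i'\in\A_h}C^h_{ii'}(k)\,y_{i'}(k)+g_i(x_i(k+1))-g_i(x_i(k)).\label{eq:y}
\end{align}
\end{subequations}
Without constraints, $G_h(w,y)=y$. Then \eqref{eq:alg} is the algorithm of \cite{Zim21}, except that the step-size depends on the level. With constraints, \eqref{eq:z} is an averaged projection step of the kind used in \cite{Akgun,Nguyen}. Memory, messages and gradient evaluations per step are as in \cite{Zim21}. No agent estimates $u(k)$ or $v^h(k)$.

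Since $\alpha_j\le\gamma$, the point $z_i^h(k)$ is a convex combination of $x_i^h(k)$ and a point of $X^h$. Thus all estimates stay in $X$. Column-stochasticity gives, by induction,
\begin{equation}\label{eq:mass}
\sum_{i\in\A_h}y_i(k)=\sum_{i\in\A_h}g_i(x_i(k)).
\end{equation}

\subsection{Convergence}
Throughout this subsection Assumptions \ref{as:C}--\ref{as:P} hold, and \emph{either $m=H$ or the network is fixed}. Theorem~\ref{th:lower} explains this alternative. We set
\[
\gamma=\frac1{2\kappa^2L},\qquad \ell=3\kappa^2,\qquad\text{where $\ell=1$ may be used instead if $X=\R^q$.}
\]
A gradient step need not approach the equilibrium in our games. We therefore measure each level against a different target: the equilibrium of the game in which all slower levels are frozen.

\begin{lemma}\label{le:sub}
For $0\le j\le m$ and $x\in X$ there is a unique point $\pi_j(x)\in X$ that agrees with $x$ on the levels $>j$ and satisfies \eqref{eq:vi} for all clusters in the levels $\le j$. For $x,x'\in X$,
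\begin{equation}\label{eq:pilip}
\|\pi_j(x)^{[\le j]}-\pi_j(x')^{[\le j]}\|\le\kappa\|x^{[>j]}-x'^{[>j]}\|.
\end{equation}
If $j\ge1$ and $x^{[>j]}=x'^{[>j]}$, then $p=\pi_{j-1}(x)$ and $p'=\pi_{j-1}(x')$ satisfy
\begin{equation}\label{eq:reduced}
\ip{M^{[j]}(p)-M^{[j]}(p')}{x^{[j]}-x'^{[j]}}\ge\mu\|p-p'\|\,\|x^{[j]}-x'^{[j]}\| .
\end{equation}
\end{lemma}
The proof is in Appendix~\ref{ap:support}. The case $j=m$ shows that the game has a unique Nash equilibrium $x^*$. Moreover, $\pi_j(x^*)=x^*$ for all $j$.

We now define the errors, omitting the argument $k$. Let
\[
\bar x=\sum_iu_ix_i,\qquad p_j=\pi_j(\bar x),\qquad
\tilde y_i=y_i-v_i\sum_{i'\in\A_h}y_{i'}\quad(i\in\A_h).
\]
Then $p_0=\bar x$, $p_m=x^*$, and $\tilde{\mathbf y}$ is balanced. The consensus and tracking errors are $c=\osc(\mathbf x)$ and $t=\|\tilde{\mathbf y}\|_*/L$. We treat the network as a level $0$ and put
\[
d_0=\ell(c+t),\qquad e_0=\ell\big(3\tau N_k(\mathbf x)+N'_k(\tilde{\mathbf y})/L\big).
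\]
For a cluster $h$ let $\lambda_h=\min_{h'}\eta_{h'}(k)/\eta_h(k)$, where $h'$ runs over the level of $h$. Under our alternative, $\lambda_h\in[\eta,1]$ does not depend on $k$. The product $\lambda_h\eta_h(k)$ is at least $\eta$ and is the same for all clusters of a level. On each level we use the norm $\|w\|_\lambda^2=\sum_h\lambda_h\|w^h\|^2$, and for $j\ge1$ we put
\[
d_j=\|p_{j-1}-p_j\|,\qquad e_j=\|\bar x^{[j]}-p_j^{[j]}\|_\lambda .
\]
Since $p_j=\pi_{j-1}(p_j)$, inequality \eqref{eq:pilip} gives
\begin{equation}\label{eq:dj}
d_j\le2\kappa\|\bar x^{[j]}-p_j^{[j]}\| .
\end{equation}
Together with Lemma~\ref{le:net}, this yields
\begin{equation}\label{eq:de}
d_0\le e_0\le3\tau^2d_0,\qquad e_j\le d_j\le2\kappa\eta^{-1/2}e_j\quad(j\ge1).
\end{equation}
As in \cite{Pu,Zim21}, we first bound one step of the algorithm by a system of linear inequalities.

\begin{prop}\label{pr:system}
Let $\sigma_j=\alpha_j\ell L\sum_{l=0}^jd_l$. With all right-hand sides taken at time $k$,
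\begin{align}
e_0(k+1)&\le e_0-d_0+8\tau^2\ell\sum_{l=1}^m\sigma_l,\label{eq:line0}\\
e_j(k+1)&\le e_j-\frac{\alpha_j\eta\mu}2\,d_j+\alpha_jL\sum_{l=0}^{j-1}d_l+\kappa\sum_{l=j+1}^m\sigma_l\qquad(1\le j\le m).\label{eq:linej}
\end{align}
\end{prop}
The proof is in Appendix~\ref{ap:system}. Level $j$ is disturbed by the errors of the faster levels and by the motion of the slower ones. Both effects are absorbed if
\begin{equation}\label{eq:steps}
0<\alpha_1\le\frac{\eta}{2^{11}\tau^2\ell^2\kappa^2L},\qquad
0<\alpha_{j+1}\le\theta\alpha_j,\qquad \theta=\frac{\eta^2}{2^{10}\ell\kappa^3}.
\end{equation}
These conditions imply $\alpha_j\le\gamma$.

\begin{prop}\label{pr:stable}
Let \eqref{eq:steps} hold, let $\rho=\eta/(16\kappa)$, and define
\[
V=8\rho\,e_0+\sum_{j=1}^m\frac{\rho^j}{\alpha_jL}\,e_j .
\]
Then $V(k+1)\le(1-\eta\mu\alpha_m/4)\,V(k)$.
\end{prop}
\begin{proof}
Let $S=\sum_{l=0}^m\rho^ld_l$. Since $\eta\mu/(2L)=8\rho$, Proposition~\ref{pr:system} gives
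\begin{equation}\label{eq:dV}
V(k+1)-V(k)\le-8\rho S+\sum_{j=1}^m\rho^j\sum_{l=0}^{j-1}d_l+\sum_{j=1}^m\beta_j\sum_{l=0}^jd_l,
\end{equation}
where
\[
\beta_j=64\rho\tau^2\ell^2\alpha_jL+\ell\kappa\sum_{l=1}^{j-1}\rho^l\frac{\alpha_j}{\alpha_l}.
\]
We have $\theta/\rho=\rho/(4\ell\kappa)\le1/2$. Hence $\alpha_jL\le\rho^j/(128\tau^2\ell^2)$, and the first term of $\beta_j$ is at most $\rho^{j+1}/2$. The second is at most $\ell\kappa\rho^j\sum_{r\ge1}(\theta/\rho)^r\le\rho^{j+1}/2$. So $\beta_j\le\rho^{j+1}$.

Because $\rho\le1/2$, each double sum in \eqref{eq:dV} is at most $2\rho S$. Therefore $V(k+1)\le V(k)-4\rho S$. Finally, \eqref{eq:de}, $\alpha_m\le\alpha_j$ and $24\rho\tau^2\alpha_mL\le1$ give $S\ge\alpha_mL\,V(k)$. The claim follows from $4\rho L=\eta\mu/4$.
\end{proof}

We can now state the main result in terms of the total error
\[
E(k)=\max_i\|x_i(k)-x^*\|+\|\tilde{\mathbf y}(k)\|_*/L .
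\]

\begin{theorem}\label{th:main}
Let Assumptions \ref{as:C}--\ref{as:P} hold, and let $m=H$ or the network be fixed. Then the game \eqref{eq:game} has a unique Nash equilibrium $x^*$. For $\gamma=1/(2\kappa^2L)$, all step-sizes satisfying \eqref{eq:steps} and all initial estimates in $X$, the iteration \eqref{eq:alg} satisfies
\[
E(k)\le C_0\Big(1-\frac{\eta\mu\alpha_m}4\Big)^kE(0)\qquad(k\ge0),
\]
where $C_0$ depends only on $m,\eta,\tau,\ell,L,\mu$ and the step-sizes. In particular, if $M$ is a uniform block P-function, then on every network satisfying Assumptions \ref{as:C} and \ref{as:R} all agents converge linearly to $x^*$ with suitable constant step-sizes.
\end{theorem}
\begin{proof}
Existence and uniqueness follow from Lemma~\ref{le:sub}. We have $\|x_i-x^*\|\le c+\sum_{j\ge1}d_j$. So $E\le\sum_{j\ge0}d_j$, which by \eqref{eq:de} is at most a constant times $V$. Conversely, $c+t\le2E$. Also, \eqref{eq:pilip} and $\pi_j(x^*)=x^*$ give $e_j\le(1+\kappa)\|\bar x-x^*\|\le2\kappa E$ for $j\ge1$. So $V$ is at most a constant times $E$. Both constants depend only on the listed quantities, and Proposition~\ref{pr:stable} gives the estimate. The last statement follows from Lemma~\ref{le:P}.
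\end{proof}

The theorem of \cite{Zim21} is the case of a fixed network with $X=\R^q$ and $m=1$. With equality in \eqref{eq:steps}, the time constant is
\begin{equation}\label{eq:time}
\frac4{\eta\mu\alpha_m}=8\tau^2\ell\,\big(2^{10}\ell\kappa^3/\eta^2\big)^m ,
\end{equation}
which does not depend on the dimension $q$. Assumption~\ref{as:P} is symmetric in the levels, so it does not matter which level is fast. It is enough that the step-sizes are small and that any two differ by a factor of at least $1/\theta$.

\begin{remark}
For $X=\R^q$ and $m=H$, a nearly linear rate is possible without knowing any constant. The step-sizes $\alpha_h(k)=(\log(k+3))^{-h}$ satisfy \eqref{eq:steps} for all large $k$, and both propositions concern a single step. Updating the weights in $V$ costs a factor of at most $\alpha_H(k)/\alpha_H(k+1)$ per step, and these factors telescope. Hence $E(k)=O\big(\exp(-c_0k/(\log k)^H)\big)$ for some $c_0>0$.
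\end{remark}

\subsection{Necessity}
We first show that the class of games is the right one. Let $Z=\prod_hZ^h$ with nonempty closed convex sets $Z^h\subseteq X^h$. Let $\Gamma(Z,b)$ be the game on $Z$ in which agent $i\in\A_h$ has the cost $f_i(x)-\ip{b_i}{x^h}$, and put $b^h=\sum_{i\in\A_h}b_i$. One may think of $Z$ as capacity limits and of $b$ as prices. We call the game \eqref{eq:game} \emph{well-posed} if every $\Gamma(Z,b)$ has a unique Nash equilibrium $x^*(Z,b)$ and, for some $\mu>0$ and all $Z,b,b'$,
\begin{equation}\label{eq:wp}
\mu^2\|x^*(Z,b)-x^*(Z,b')\|^2\le\sum_h\|b^h-b'^h\|^2 .
\end{equation}
The equivalence of Parts 1 and 2 below is a nonlinear block form of the classical characterization of P-matrices \cite{STW}; see also \cite{FP}. The new statement is the equivalence with Part 3.

\begin{theorem}\label{th:iff}
Let Assumptions \ref{as:C}--\ref{as:L} hold and let $m=H$. The following are equivalent.
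\begin{enumerate}
\item Assumption~\ref{as:P} holds.
\item The game is well-posed.
\item There are $\gamma>0$, step-sizes $\alpha_h\in(0,\gamma]$, $C_0>0$ and $\zeta\in(0,1)$ such that every $\Gamma(Z,b)$ has a unique Nash equilibrium and the iteration \eqref{eq:alg} for $\Gamma(Z,b)$ satisfies $E(k)\le C_0\zeta^kE(0)$ from all initial estimates in $Z$.
\end{enumerate}
\end{theorem}
\begin{proof}
Assume Part 1. Every $\Gamma(Z,b)$ inherits the constants $L$ and $\mu$, so Theorem~\ref{th:main} with $\ell=3\kappa^2$ gives Part 3. Adding the conditions \eqref{eq:vi} for $x^*(Z,b)$ and $x^*(Z,b')$ shows that their slopes satisfy $s_h\le\|b^h-b'^h\|$. This gives \eqref{eq:wp} and Part 2.

For the converses, fix $x,x'\in X$ and let $s=s(x,x')$. Let $Z^h$ be the segment from $x^h$ to $x'^h$, and let $w_h$ be its unit direction, or $w_h=0$ if it is a point. For $i\in\A_h$ put
\[
b_i=g_i(x),\qquad b_i'=g_i(x)+v_i(0)s_hw_h .
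\]
Then $x$ is an equilibrium of $\Gamma(Z,b)$. The point $x'$ is an equilibrium of $\Gamma(Z,b')$, because
\[
\ip{g^h(x')-b'^h}{w_h}=\ip{g^h(x')-g^h(x)}{w_h}-s_h\le0 .
\]
So Part 2 gives $\mu\|x-x'\|\le\|s\|$, which is Part 1.

Now assume Part 3 and run \eqref{eq:alg} on $\Gamma(Z,b')$ from $x_i(0)=x$. Then $y_i(0)=-v_i(0)s_hw_h$, so $\tilde{\mathbf y}(0)=0$ and $E(0)=\|x-x'\|$. Let $D(k)=L\max_i\|x_i(k)-x\|$ and $Y(k)=\|\mathbf y(k)\|_*$. Since $\|G_h(w,y)\|\le\|y\|$ for feasible $w$,
\[
D(k+1)\le D(k)+\gamma LY(k),\qquad Y(k+1)\le Y(k)+D(k)+D(k+1).
\]
Hence $D(k)+Y(k)\le(3+2\gamma L)^k\|s\|$. Choose $k$ with $C_0\zeta^k\le1/2$; this choice does not depend on $x,x'$. Then $\|x-x'\|\le D(k)/L+\|x-x'\|/2$. Thus Assumption~\ref{as:P} holds with $\mu=\frac L2(3+2\gamma L)^{-k}$.
\end{proof}

Next we show that the step-sizes must be separated, even on complete graphs. Let every cluster consist of one agent with one unconstrained scalar decision. Let $R(k)=\mathbf 1u(k)^T$, where $u(k)$ is stochastic and $u_h(k)\ge1/(4H)$. We call these networks \emph{complete}, and we call the one with $u_h(k)\equiv1/H$ \emph{uniform}. From a common initial estimate, \eqref{eq:alg} becomes
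\begin{equation}\label{eq:play}
x^h(k+1)=x^h(k)-\alpha_hu_h(k)\,g^h(x(k)).
\end{equation}
Lemma~\ref{le:net} holds here with $\tau=1$ and $\eta=1/(4H)$. So for fixed $H$, the time constant \eqref{eq:time} is $O(\kappa^{3H})$.

\begin{theorem}\label{th:lower}
Let $m=H\ge2$, $\kappa=L/\mu\ge27\sqrt{H+3}$ and $\alpha_1\ge\dots\ge\alpha_H>0$. Below, $C_H$ depends only on $H$, and convergence means convergence to $x^*$ from every initial point.
\begin{enumerate}
\item Suppose that \eqref{eq:play} converges on the uniform network for all games satisfying Assumptions \ref{as:L} and \ref{as:P} with constants $L,\mu$. Then no three step-sizes are equal, and $\alpha_{h+2}\le C_H\kappa^{-3/2}\alpha_h$.
\item Suppose that \eqref{eq:play} converges on all complete networks for those of these games that are $\mu$-strongly monotone. Then no two step-sizes are equal, and $\alpha_{h+1}\le C_H\kappa^{-2}\alpha_h$.
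\end{enumerate}
For the game $M(x)=\mu x$ on the uniform network, the contraction factor of $x^H$ is then at least $1-C_H\kappa^{-r}$. Here $r=1+\frac32\lfloor\frac{H-1}2\rfloor$ in Part 1, and $r=2H-1$ in Part 2.
\end{theorem}
\begin{proof}
\emph{Part 1.} Define $K\ge3$ by $\kappa=3K^2\sqrt{H+3}$. Let three consecutive clusters play \eqref{eq:cycle}, give all others $g^h=x^h$, and multiply all costs by $3K\mu$. By Remark~\ref{re:cycle}, this game has the constants $L,\mu$. On the three clusters, the iteration matrix is $I+A$, where $A$ has the characteristic polynomial
\[
(\xi+a_1)(\xi+a_2)(\xi+a_3)+K^3a_1a_2a_3
\]
and $a_1\ge a_2\ge a_3$ are the three step-sizes times $3K\mu/H$. Convergence forces all roots into the open left half-plane. By the Routh--Hurwitz criterion,
\[
K^3a_1a_2a_3<(a_1+a_2)(a_1+a_3)(a_2+a_3)\le8a_1^2a_2 .
\]
So $a_3/a_1<8/K^3<1$.

\emph{Part 2.} Let $\epsilon=\sqrt{H+2}/\kappa$, and call two consecutive clusters $1$ and $2$. Take $g^1=\epsilon x^1+x^2$, $g^2=\epsilon x^2-x^1$ and $g^h=\epsilon x^h$ otherwise, and multiply by $\mu/\epsilon$. This game is $\mu$-strongly monotone and admits the constant $L$. Put $a_h=\alpha_h\mu/(\epsilon H)$, $\xi_h=x^h/\sqrt{a_h}$, $w_h=Hu_h$ and $\omega=\sqrt{a_1a_2}$. Then
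\[
\xi_1^+=\xi_1-w_1(\epsilon a_1\xi_1+\omega\xi_2),\qquad
\xi_2^+=\xi_2-w_2(\epsilon a_2\xi_2-\omega\xi_1).
\]
Let $U_1=2\xi_1+\xi_2$, $U_2=2\xi_2-\xi_1$ and $W=\max\{|U_1|,|U_2|\}$, so that $|\xi_1|,|\xi_2|\le3W/5$. Start with $W>0$. We choose the weights along the trajectory, with $w_h=1$ for all other clusters. If $W=U_1$, take $(w_1,w_2)=(\frac14,\frac74)$. Then
\[
U_1^+-U_1=\frac{\omega(12U_1-11U_2)}{20}-\frac{\epsilon(2a_1\xi_1+7a_2\xi_2)}4\ge\frac{\omega-27\epsilon a_1}{20}W .
\]
If $W=U_2$, take $(w_1,w_2)=(\frac74,\frac14)$. Then
\[
U_2^+-U_2=\frac{\omega(12U_2+11U_1)}{20}+\frac{\epsilon(7a_1\xi_1-2a_2\xi_2)}4\ge\frac{\omega-27\epsilon a_1}{20}W .
\]
The cases $W=-U_1$ and $W=-U_2$ follow by replacing $\xi$ with $-\xi$. This defines a complete network on which $W$ never decreases if $\omega\ge27\epsilon a_1$. So convergence forces $a_2/a_1<729\epsilon^2<1$.

Finally, in both parts, convergence for $M(x)=Lx/\sqrt H$ on the uniform network forces $\alpha_1<2H^{3/2}/L$. For $M(x)=\mu x$, the coordinate $x^H$ is multiplied by $1-\alpha_H\mu/H$ in each step. Chaining the bounds on the ratios proves the last claim.
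\end{proof}

For this iteration, the best worst-case time constant is therefore $\kappa^{\Theta(H)}$, up to factors that depend only on $H$. Part 2 also shows that the common step-size of \cite{Zim21} can fail on time-varying graphs, however small it is and although the game is strongly monotone.

\section{Example}
The Cournot game simulated in \cite{Zim21} has a linear price. Our theorem covers nonlinear prices. In this section $x_i\in[0,1]$ is the scalar output of factory $i$, and $x^h=(x_i)_{i\in\A_h}$ is the decision of company $h$. Let $S_h=\sum_{i\in\A_h}x_i$, $S=\sum_hS_h$ and
\[
f_i(x)=C_i(x_i)-x_iP(S).
\]
Assume that $C_i$ and $P$ are twice continuously differentiable, that $C_i''\ge\nu>0$, and that
\[
P'(S)\le0,\qquad P'(S)+\xi P''(S)\le0\qquad(0\le\xi\le S\le n).
\]
The last condition goes back to Hahn \cite{Hahn}. It holds for every decreasing concave price.

Assumption~\ref{as:L} holds, and
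\[
g^h(x)=\big(C_i'(x_i)\big)_{i\in\A_h}+\varphi(S_h,S)\mathbf 1,\qquad\varphi(\xi,S)=-P(S)-\xi P'(S).
\]
Both partial derivatives of $\varphi$ are non-negative. Integrating along the segment between two points $x\ne x'$ gives numbers $A_h,B_h\ge0$ with
\[
\ip{\Delta g^h}{\Delta x^h}\ge\nu\|\Delta x^h\|^2+A_h(\Delta S_h)^2+B_h\,\Delta S_h\,\Delta S .
\]
Some company has $\Delta x^h\ne0$ and $\Delta S_h\Delta S\ge0$. So Part 3 of Lemma~\ref{le:P} holds, and Theorem~\ref{th:main} gives linear convergence for any number of companies and factories.

These games need not be monotone, even after rescaling the companies' costs. Take $H\ge2$, $C_i(x_i)=x_i^2/2$ and $P(S)=P_0-S^{14}/14$. Multiply $F^h$ by any $w_h>0$, labelled so that $w_1\ge w_2$. Let one factory of company $1$ produce $1$ and all other factories $0$. The Jacobian of the rescaled mapping, restricted to this factory and one factory of company $2$, is
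\[
\begin{pmatrix}16w_1&14w_1\\w_2&3w_2\end{pmatrix}.
\]
Its symmetric part has determinant $48w_1w_2-(7w_1+w_2/2)^2<0$. By continuity it is also indefinite at nearby interior points. Hence the convergence theorems for strongly monotone multi-cluster games do not apply.

\section{Conclusion}
Leaderless gradient-tracking does not need a monotone game. With one constant step-size per cluster, it converges linearly in every well-posed game with Lipschitz gradients, on time-varying directed graphs and under convex constraints. Well-posedness is also necessary when convergence is required uniformly over prices and capacity limits.

A single game may still be solvable without being well-posed, for example under restricted strong monotonicity, and our class does not contain all such games. Two quantitative questions remain open. On complete time-varying networks, the exponent of $\kappa$ in the best time constant of the iteration lies between $2H-1$ and $3H$, and we have not determined it. Moreover, Theorem~\ref{th:lower} concerns this iteration only. We do not know whether another first-order method solves all well-posed games with a time constant polynomial in $H$ and $\kappa$.

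\appendix
\section{Supporting lemmas for Proposition~\ref{pr:system}}\label{ap:support}
\begin{proof}[Proof of Lemma~\ref{le:sub}]
If two points $p,p'\in X$ satisfy \eqref{eq:vi} for all clusters of level $l$, then adding these inequalities gives
\begin{equation}\label{eq:neg}
\ip{M^{[l]}(p)-M^{[l]}(p')}{p^{[l]}-p'^{[l]}}\le0 .
\end{equation}

Let $p$ and $p'$ be any points with the defining properties of $\pi_j(x)$ and $\pi_j(x')$. Put $w=(p'^{[\le j]},x^{[>j]})\in X$. For $l>j$ we have $s_l(p,w)=0$. For $l\le j$, \eqref{eq:neg} gives $s_l(p,w)\le\|M^{[l]}(p')-M^{[l]}(w)\|$. By Assumption~\ref{as:P},
\[
\mu\|p-w\|\le\|M(p')-M(w)\|\le L\|x^{[>j]}-x'^{[>j]}\| .
\]
This proves \eqref{eq:pilip} and, with $x=x'$, uniqueness.

We prove existence and \eqref{eq:reduced} by induction, starting from $\pi_0(x)=x$. Suppose that $\pi_{j-1}$ exists, and let $p,p'$ be as in \eqref{eq:reduced}. Then $s_l(p,p')=0$ for $l<j$ by \eqref{eq:neg}, and for $l>j$ because these blocks agree. Assumption~\ref{as:P} forces $s_j(p,p')\ge\mu\|p-p'\|$, which gives \eqref{eq:reduced}.

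For fixed $x^{[>j]}$, the mapping $x^{[j]}\mapsto M^{[j]}(\pi_{j-1}(x))$ is thus $\mu$-strongly monotone. By \eqref{eq:pilip} it is Lipschitz. A sufficiently short projected step along this mapping is a contraction, so its variational inequality on the decision set of level $j$ has a solution. Inserting this solution as $x^{[j]}$ and applying $\pi_{j-1}$ gives $\pi_j(x)$.
\end{proof}

For an agent $i\in\A_h$ in level $j$, we compare its actual direction with an ideal one:
\[
r_i=G_h(x_i^h,y_i),\qquad \hat r_i=G_h\big(\bar x^h,v_ig^h(p_{j-1})\big).
\]
The ideal update of the cluster's average is $\hat x^h=\bar x^h-\alpha_j\sum_{i\in\A_h}u_i\hat r_i$.

\begin{lemma}\label{le:step}
For every level $j$ and every agent $i$ in it,
\begin{enumerate}
\item $\|r_i-\hat r_i\|\le L\sum_{l=0}^{j-1}d_l$,
\item $\alpha_j\|r_i\|\le\sigma_j$,
\item $\|\hat x^{[j]}-p_j^{[j]}\|_\lambda\le e_j-\alpha_j\eta\mu d_j/2$.
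\end{enumerate}
\end{lemma}
\begin{proof}
The maps $P_h$ and $I-P_h$ are nonexpansive, and $G_h(w,y)=y+\gamma^{-1}(I-P_h)(w-\gamma y)$. So $G_h$ is $1$-Lipschitz in $y$ and $\gamma^{-1}$-Lipschitz in $w$. It does not depend on $w$ if $X=\R^q$. For both choices of $\ell$ it follows that
\begin{equation}\label{eq:G}
\|G_h(w,y)-G_h(w',y')\|\le(\ell-1)L\|w-w'\|+\|y-y'\| .
\end{equation}

Part 1. Every agent $i'$ has $\|x_{i'}-\bar x\|\le c$, and $\|\bar x-p_{j-1}\|\le\sum_{l=1}^{j-1}d_l$. By \eqref{eq:mass} and $v_i\le1$,
\[
\|y_i-v_ig^h(p_{j-1})\|\le\|\tilde y_i\|+\sum_{i'\in\A_h}\|g_{i'}(x_{i'})-g_{i'}(p_{j-1})\|\le L\Big(t+c+\sum_{l=1}^{j-1}d_l\Big).
\]
Now apply \eqref{eq:G} and use $\ell c+t\le d_0$.

Part 2. The point $p_j$ satisfies \eqref{eq:vi} for cluster $h$, and $v_i\ge0$. Therefore
\begin{equation}\label{eq:fix}
p_j^h=P_h\big[p_j^h-\gamma v_ig^h(p_j)\big],
\end{equation}
that is, $G_h(p_j^h,v_ig^h(p_j))=0$. Since $\bar x^h=p_{j-1}^h$, \eqref{eq:G} gives $\|\hat r_i\|\le\ell Ld_j$. Adding Part 1 proves the claim.

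Part 3. Write $\Delta x^h=\bar x^h-p_j^h$ and $\Delta g^h=g^h(p_{j-1})-g^h(p_j)$. Let $\Delta x$ and $\Delta g$ collect these blocks over level $j$. The vector $\hat x^h-p_j^h$ is a convex combination of the vectors $P_h[\bar x^h-\gamma v_ig^h(p_{j-1})]-p_j^h$, with weights $\alpha_ju_i/\gamma$ for $i\in\A_h$, and of $\Delta x^h$, with the remaining weight. By \eqref{eq:fix}, the former have norm at most $\|\Delta x^h-\gamma v_i\Delta g^h\|$. Convexity of the squared norm and $v_i^2\le v_i$ give
\[
\|\hat x^h-p_j^h\|^2\le\|\Delta x^h\|^2-\alpha_j\eta_h(k)\big(2\ip{\Delta g^h}{\Delta x^h}-\gamma\|\Delta g^h\|^2\big).
\]
Multiply by $\lambda_h$ and sum over the level. With the common value $\bar\eta=\lambda_h\eta_h(k)\ge\eta$, we obtain
\[
\|\hat x^{[j]}-p_j^{[j]}\|_\lambda^2\le e_j^2-\alpha_j\bar\eta\big(2\ip{\Delta g}{\Delta x}-\gamma\|\Delta g\|^2\big).
\]
Inequality \eqref{eq:reduced} for the pair $\bar x,p_j$ gives $\ip{\Delta g}{\Delta x}\ge\mu d_j\|\Delta x\|$. By \eqref{eq:dj} and the choice of $\gamma$, we have $\gamma\|\Delta g\|^2\le\gamma L^2d_j^2\le\mu d_j\|\Delta x\|$. Since $\|\Delta x\|\ge e_j$,
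\[
\|\hat x^{[j]}-p_j^{[j]}\|_\lambda^2\le e_j^2-\alpha_j\eta\mu d_je_j .
\]
If $e_j>0$, the claim follows from $\sqrt{1-\xi}\le1-\xi/2$. If $e_j=0$, then $d_j=0$ and both sides of the claim vanish.
\end{proof}

\begin{remark}
The weights $\lambda_h$ are needed already for $m=1$; compare the weighted norm in \cite{Nguyen}. A single term $\ip{\Delta g^h}{\Delta x^h}$ can be negative, so the factors $\eta_h$ cannot be replaced term by term with a common lower bound. The proof of \cite[Lemma~4]{Zim21} makes such a replacement, and our argument does not use that lemma.
\end{remark}

\section{Proof of Proposition~\ref{pr:system}}\label{ap:system}
\begin{proof}
\emph{Inequality \eqref{eq:line0}.} Let $\sigma=\sum_{l=1}^m\sigma_l$. Part 2 of Lemma~\ref{le:step} gives $\|z_i-x_i\|\le\sigma$ for all $i$, and hence $\osc(\mathbf z-\mathbf x)\le2\sigma$. By \eqref{eq:shift} and Lemma~\ref{le:net},
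\begin{equation}\label{eq:Nx}
N_{k+1}(\mathbf x(k+1))\le N_k(\mathbf x)-c+2\tau\sigma .
\end{equation}
Each $x_i(k+1)$ is a convex combination of the $z_{i'}$, so $\|x_i(k+1)-x_i\|\le c+\sigma$. The increments $\delta_i=g_i(x_i(k+1))-g_i(x_i)$ therefore satisfy $\|(\delta_i)\|_*\le L(c+\sigma)$. By \eqref{eq:y} and the recursion for $v^h$,
\[
\tilde y_i(k+1)=(C(k)\tilde{\mathbf y})_i+\Big(\delta_i-v_i(k+1)\sum_{i'\in\A_h}\delta_{i'}\Big).
\]
The family in the large brackets is balanced and has norm at most $2L(c+\sigma)$. Hence
\begin{equation}\label{eq:Ny}
N'_{k+1}(\tilde{\mathbf y}(k+1))/L\le N'_k(\tilde{\mathbf y})/L-t+2\tau(c+\sigma).
\end{equation}
Add $3\tau\ell$ times \eqref{eq:Nx} to $\ell$ times \eqref{eq:Ny}. Since $\tau\ge1$,
\[
e_0(k+1)\le e_0-\ell(\tau c+t)+\ell(6\tau^2+2\tau)\sigma\le e_0-d_0+8\tau^2\ell\sigma .
\]

\emph{Inequality \eqref{eq:linej}.} The recursion for $u$ gives $\bar x(k+1)=\sum_iu_i(k)z_i(k)$. So a cluster $h$ in level $j$ satisfies
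\[
\bar x^h(k+1)=\bar x^h-\alpha_j\sum_{i\in\A_h}u_ir_i .
\]
The weights $u_i$ of all agents in a level sum to at most one. Parts 1 and 2 of Lemma~\ref{le:step} thus give, for all levels $j$ and $l$,
\[
\|\bar x^{[j]}(k+1)-\hat x^{[j]}\|\le\alpha_jL\sum_{l'=0}^{j-1}d_{l'},\qquad
\|\bar x^{[l]}(k+1)-\bar x^{[l]}\|\le\sigma_l .
\]
By the second bound and \eqref{eq:pilip}, the target moves by $\|p_j^{[j]}(k+1)-p_j^{[j]}\|\le\kappa\sum_{l>j}\sigma_l$. Since $\|\cdot\|_\lambda\le\|\cdot\|$,
\[
e_j(k+1)\le\|\hat x^{[j]}-p_j^{[j]}\|_\lambda+\|\bar x^{[j]}(k+1)-\hat x^{[j]}\|+\|p_j^{[j]}(k+1)-p_j^{[j]}\| .
\]
Part 3 of Lemma~\ref{le:step} completes the proof.
\end{proof}

\end{document}
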